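\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand*{\trans}{^{\top}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\tO}{\widetilde O}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\solve}{\mathtt{solve}}

\title{Thin SVD with high relative accuracy at a bit cost\\
governed by the Gram determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(A=BD\) be a real \(m\times n\) matrix of full column rank, where \(B\) has unit columns and \(D\) is diagonal.
Gram-based algorithms compute its singular value decomposition (SVD) with high relative accuracy if the word length grows with the largest of the numbers \(\log(1/\sigma_i(B))\).
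We show that the cost need only grow with their mean.
Let \(L=-\log\det(B\trans B)\).
Given the digits of \(A\) and the magnitudes of its columns, a deterministic variable precision algorithm computes a thin SVD with relative accuracy \(\eps\) in \(\tO(mn^2\log(1/\eps)+mnL)\) bit operations and \(O(n^2)\) operations on exponents, for every \(D\).
For \(L\geq n\log(1/\eps)\) this is optimal in the worst case, up to logarithmic factors.
If the entries are \(t\)-bit floating-point numbers, the cost is \(\tO(mn^2(t+\log(1/\eps))+n^2L)\), so that conditioning affects the work on the long dimension only through logarithmic factors.

\medskip\noindent\textbf{Keywords:} singular value decomposition, Gram matrix, high relative accuracy, variable precision, bit complexity

\medskip\noindent\textbf{AMS subject classifications (2020).} 65F15, 65F25, 65G50, 65Y20
\end{abstract}

\section{Introduction}
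\label{sec:introduction}
Let \(A\in\mathbb R^{m\times n}\), \(m\geq n\geq2\), have full column rank.
We want its thin singular value decomposition (SVD),
\begin{equation}\label{eq:svd}
 A=U\Sigma V\trans,
\end{equation}
with a relative error of at most \(\eps\leq1/2\) in every singular value, however small.
Write \(A=BD\), where \(D\) is the diagonal matrix of column norms.
Demmel and Veseli\'c~\cite{DV1992} showed that the sensitivity of the singular values to columnwise perturbations is bounded in terms of \(\kappa(B)\), whatever \(D\) is.
Preconditioned Jacobi methods deliver the corresponding accuracy~\cite{DV2008}.

Carson, Ma, and Shao~\cite{CMS2026} obtain this accuracy from the Gram matrix.
They form and diagonalize \(A\trans A\) with unit roundoff \(\bm u_h\), and evaluate \(U=AV\Sigma^{-1}\) with unit roundoff \(\bm u\).
Their Theorem~1 bounds the relative errors in the singular values by \(O(\bm u)+O(\bm u_h)\kappa^2(B)\), and its bound on the loss of orthogonality has a further term \(O(\bm u)\kappa(B)\).
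To meet the tolerance \(\eps\), each of the \(\Theta(mn^2)\) operations must therefore carry on the order of \(\log(\kappa(B)/\eps)\) bits.
One near dependency among the columns is charged as much as \(n-1\) of them.
Can one pay only for the near dependencies that are present?

We show that one can. Their total size is measured by
\begin{equation}\label{eq:L}
 L=L(A)=-\log\det(B\trans B)=2\sum_{i=1}^n\log\frac1{\sigma_i(B)},
\end{equation}
which satisfies \(2\log\kappa(B)-2\leq L\leq2(n-1)\log\kappa(B)\); see~\cite{GEJ1995} for the first inequality.
Given the digits of \(A\) and the magnitudes of its columns, our algorithm computes all three factors in
\begin{equation}\label{eq:cost-intro}
 \tO\bigl(mn^2\log(1/\eps)+mnL\bigr)
\end{equation}
bit operations. It is deterministic and is not told \(L\).
Up to logarithmic factors, \eqref{eq:cost-intro} never exceeds \(mn^2\log(\kappa(B)/\eps)\), and it can be \(n\) times smaller.
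For \(L\geq40\log(2m)\) we also prove that every algorithm must read \(\Omega(mnL)\) digits in the worst case.
Hence \eqref{eq:cost-intro} is optimal up to logarithmic factors once \(L\geq n\log(1/\eps)\).
For floating-point input, the term \(mnL\) can be replaced by \(n^2L\) at the price of \(\tO(mn^2)\) operations in the precision of the data.

It is not enough to recompute a few small singular triplets in higher precision.
For small \(\delta>0\), let \(B\) be upper bidiagonal with diagonal \((1,\delta,\dotsc,\delta)\) and superdiagonal entries \(c=\sqrt{1-\delta^2}\).
All its singular values but one are at least \(c-\delta\).
As \(D\) becomes steeply decreasing, however, \(DV\Sigma^{-1}=B^{-1}U\) tends to \(B^{-1}\) up to signs, and the \(j\)-th column of \(B^{-1}\) has norm at least \((c/\delta)^{j-1}\).
Half of the columns of \(DV\Sigma^{-1}\) then have entries with \(\Omega(L)\) digits before the radix point.
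We overcome this by expressing all vectors in one basis that does not depend on \(D\), and in which each of them takes only \(\tO(n\log(1/\eps)+L)\) bits altogether.

Several lines of work address ill-conditioned input.
Mixed precision Cholesky QR~\cite{YTD2015} and its recent preconditioned variants~\cite{GCI2026,LF2026} widen the range of condition numbers that a fixed set of formats can handle.
Rank-revealing decompositions remove the dependence on \(\kappa(B)\) for structured matrices~\cite{DGESVD1999}.
The methods of Rump~\cite{R2009} and of Ogita and Oishi~\cite{OO2012} are designed for unstructured matrices of any condition number, and the second also computes an inverse Cholesky factor, as we do.
Both multiply full matrices in a precision that grows with \(\log\kappa\).
Shah~\cite{S2024} diagonalizes Hermitian matrices in nearly matrix multiplication time with nearly optimal precision.
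That guarantee is normwise, so relative accuracy requires a precision that grows with \(\log\kappa(A)\).
Even for \(D=I\), forming the Gram matrix with a multiplication algorithm of exponent \(\omega\) costs about \(mn^{\omega-1}\log\kappa(B)\), which is \(mn^{\omega-1}L\) in the worst case.
This can be less than~\eqref{eq:cost-intro} when \(L\) is small or when many singular values of \(B\) are small.
We know of no earlier bound of order \(mnL\).

We borrow the following ideas.
Clarkson~\cite{C1992} used a determinant to bound the total number of reorthogonalization steps for integer matrices, and trading dimension against precision is standard in exact linear algebra~\cite{S2005}.
Pivoting on the inverse goes back to Stewart~\cite{S1984}, and recursive refinement in variable precision to Kie{\l}basi\'nski~\cite{K1981}.
Repeated diagonalization of Gram matrices appears in~\cite{J2006,SW2002}.
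For floating-point input we use long accumulators~\cite{KM1986} and the argument reduction of Payne and Hanek~\cite{PH1983}.

Section~\ref{sec:algorithm} describes the algorithm and Section~\ref{sec:accuracy} proves its accuracy.
Section~\ref{sec:cost} contains the upper and lower bounds on the cost.

We end with notation.
Norms are spectral norms, logarithms have base two, and \(\preceq\) is the semidefinite order.
For an index set \(K\), the matrix \(X_K\) consists of the columns \(x_j\) of \(X\) with \(j\in K\).
A number has \emph{length} \(\ell\) if it is an integer multiple of \(2^{-\ell}\) of modulus at most \(2^\ell\), and a matrix has length \(\ell\) if all its entries do.
We count bit operations on a random access machine, where an arithmetic operation or a square root to \(\ell\) bits costs \(\tO(\ell)\).
The symbol \(\tO\) hides powers of \(\log m\) and of the logarithm of its argument.
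There are also \(O(n^2)\) additions and comparisons of scaling exponents, which we count as one operation each.

\section{Variable precision thin SVD algorithm}
\label{sec:algorithm}
We assume that powers of two \(s_1,\dotsc,s_n\) are given with
\begin{equation}\label{eq:scale}
 2\sqrt{mn}\max_i\abs{a_{ij}}\leq s_j\leq8\sqrt{mn}\max_i\abs{a_{ij}}.
\end{equation}
For floating-point input they are found by one scan.
Put \(S=\diag(s_j)\), \(N=AS^{-1}\), and \(M=N\trans N\).
The algorithm can read the sign and any binary digit of any entry of \(N\).
By~\eqref{eq:scale},
\begin{equation}\label{eq:M}
 \norm{M}\leq\tfrac14,\qquad L_M:=-\log\det M\leq L+n\log(64mn).
\end{equation}
The role of the working precision is played by
\[
 \eps_0=\frac{\eps}{100n^2},\qquad p=\lceil\log(1/\eps_0)\rceil.
\]

Algorithm~\ref{alg:main} follows the outline of~\cite[Algorithms~1 and~2]{CMS2026}: it factors the Gram matrix, computes the SVD of the triangular factor, and recovers \(U\) by multiplication.
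The triangular factor is represented by its inverse \(W\), whose columns have different lengths.
In all three algorithms below, an assignment without a stated tolerance is carried out exactly.

\begin{algorithm}[ht]
\caption{Variable precision thin SVD}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A matrix \(A=NS\) of full column rank and a tolerance \(0<\eps\leq1/2\).
\ENSURE Matrices \(\hat U\), \(\hat\Sigma\), \(\hat V\) approximating~\eqref{eq:svd}.
\STATE Compute a triangular \(W\) with \(W\trans MW\approx I\) by Algorithm~\ref{alg:chol}.\label{line:W}
\STATE Compute an approximate SVD \(X\hat\Sigma V\trans\) of \(W^{-1}S\) by Algorithm~\ref{alg:sweep}.\label{line:X}
\STATE Compute \(\hat U\) and \(\hat V\) with \(\norm{\hat U-(NW)X}\leq\eps_0\) and \(\norm{\hat V-V}\leq\eps_0\).\label{line:U}
\STATE Sort the singular triplets by decreasing \(\hat\sigma_i\).
\end{algorithmic}
\end{algorithm}

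\subsection{Inverse Cholesky factor used in Line~\ref{line:W} of Algorithm~\ref{alg:main}}
Algorithm~\ref{alg:chol} doubles the precision in each iteration.
It accepts a set of columns that are safely independent at the current precision and postpones the others.
Each column postponed at precision \(\ell\) accounts for at least \(\ell/4\) bits of \(L_M\), so few columns reach a high precision.
The matrix \(G=W\trans MW\) is never formed.
The rows and columns of \(C\) and \(H\), and the columns of \(P\), are indexed by \(K\).
The matrices \(Y\), \(H\), and \(T\) are stored with length \(O(\ell)\).

\begin{algorithm}[ht]
\caption{Inverse Cholesky factor with columns of different lengths}\label{alg:chol}
\begin{algorithmic}[1]
\REQUIRE A routine for multiplying vectors by \(M\) to any requested accuracy.
\ENSURE A matrix \(W\in\mathbb R^{n\times n}\) with \(W\trans MW\approx I\).
\STATE Set \(\ell\gets p\) and \(K\gets\{1,\dotsc,n\}\), and let \(W\) be the empty \(n\times0\) matrix.
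\WHILE{\(K\neq\emptyset\)}
\STATE Find \(Y\) with \(\norm{GY-W\trans MI_K}\leq2^{-4\ell}\), and set \(P\gets I_K-WY\).\label{line:Y}
\STATE For \(C=P\trans MP\), compute a symmetric \(H\) with \(\norm{H-(C+2^{-\ell}I)^{-1}}\leq1/2\).\label{line:H}
\STATE As long as \(H\) has a diagonal entry above \(2^{\ell/2}\), replace \(H\) by the Schur complement of that entry, rounded symmetrically with entrywise error at most \(1/(2n^2)\).
Let \(K'\) be the set of eliminated indices and \(J=K\setminus K'\).\label{line:select}
\STATE Compute an upper triangular \(T\) with \(\norm{T\trans C(J,J)T-I}\leq2^{-2\ell}\).\label{line:T}
\STATE Set \(W\gets[W,\ P_JT]\), \(K\gets K'\), and \(\ell\gets2\ell\).
\ENDWHILE
\end{algorithmic}
\end{algorithm}

From now on we number the columns of \(A\) in the order of acceptance, so that \(W\) is upper triangular.
We write \(\lambda_j\) for the length of its \(j\)-th column, and put
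\[
 \Lambda=\sum_{j=1}^n\lambda_j,\qquad b=p+\lceil\Lambda/n\rceil,\qquad\eta=2^{-b}.
\]

\subsection{SVD solver used in Line~\ref{line:X} of Algorithm~\ref{alg:main}}
Let \(x=\solve(z)\) be the result of back substitution for \(Wx=z\), in which the sums are exact and the \(i\)-th unknown is rounded to the nearest multiple of \(2^{-\lambda_i}\eta^9\).
Since \(\abs{W_{ii}}\leq2^{\lambda_i}\), every entry of the residual has modulus at most \(\eta^9\). Thus
\begin{equation}\label{eq:solve}
 \norm{W\solve(z)-z}\leq\eta^8.
\end{equation}
If \(\norm x\leq2\), then the \(i\)-th entry of \(x\) has length \(\lambda_i+9b\).
The vector \(x\) then takes only \(O(nb)\) bits, although every entry of \(z\) may need that many.

Algorithm~\ref{alg:sweep} finds the singular values from large to small, using a decreasing level \(\tau\).
Each index is \emph{waiting}, \emph{active} (in \(\cA\)), or \emph{finished} (in \(\cF\)).
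An iteration orthogonalizes the active vectors against the finished ones, diagonalizes their Gram matrix, and finishes the directions that it can resolve.
The remaining directions are magnified by \(1/\eta\).
The quantities \(C\), \(\theta_j\), and \(T\) are stored with length \(O(b)\).

The diagonal projector \(\Pi\) in Line~\ref{line:update} sets the waiting coordinates to zero.
It is needed because an error in coordinate \(j\) enters the right singular vectors with the factor \(\tau/s_j\), which is unbounded for waiting \(j\).

\begin{algorithm}[ht]
\caption{SVD of \(W^{-1}S\) from a sequence of Gram matrices}\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE The output \(W\) of Algorithm~\ref{alg:chol} and the scaling \(S\).
\ENSURE Nearly orthogonal \(X\) and \(V\), and a diagonal \(\hat\Sigma\), with \(WX\approx SV\hat\Sigma^{-1}\).
\STATE Set \(\tau\gets\infty\) and let all indices be waiting.
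\WHILE{\(\abs\cF<n\)}
\STATE If \(\cA=\emptyset\), set \(\tau\gets\min\{\tau,\ \eta^{-4}\max_{j\text{ waiting}}s_j\}\).\label{line:jump}
\STATE For each waiting \(j\) with \(s_j\geq\eta^4\tau\), make \(j\) active and set \(z_j\gets(s_j/\tau)e_j\), \(x_j\gets\solve(z_j)\).\label{line:admit}
\STATE Compute \(C\) with \(\norm{C-X_\cF\trans X_\cA}\leq\eta^4\), and set \(P\gets X_\cA-X_\cF C\).\label{line:project}
\STATE Compute \(\theta_j\geq0\), \(j\in\cA\), and \(T\) such that, for some orthogonal \(Q\),
\[
 \norm{Q\trans P\trans PQ-\diag(\theta_j^2)}\leq\eta^5,\qquad\norm{T-Q\Gamma^{-1}}\leq\eta^5,
\]
where \(\Gamma=\diag(\gamma_j)\) and \(\gamma_j=\max\{\theta_j,\eta\}\).\label{line:eig}
\STATE Set \(Z_\cA\gets\Pi W(PT)\), and \(x_j\gets\solve(z_j)\) for \(j\in\cA\).\label{line:update}
\STATE Finish each active \(j\) with \(\theta_j>\eta\), setting \(\hat\sigma_j\gets\tau\theta_j\). Then set \(\tau\gets\eta\tau\).
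\ENDWHILE
\STATE Set \(\hat\Sigma\gets\diag(\hat\sigma_j)\) and \(V\gets S^{-1}Z\hat\Sigma\), keeping powers of two as exponents.
\end{algorithmic}
\end{algorithm}

\section{Accuracy}
\label{sec:accuracy}
Theorems~\ref{thm:chol} and~\ref{thm:sweep} will show that the two subroutines terminate with
\begin{gather}
 \norm{W\trans MW-I}\leq2\eps_0,\label{eq:specW}\\
 \max_i\abs{\sigma_i(X)-1}\leq\eps_0,\qquad
 \max_i\abs{\sigma_i(V)-1}\leq\eps_0,\qquad
 \norm{WX-SV\hat\Sigma^{-1}}\leq\eps_0.\label{eq:specX}
\end{gather}
We first derive the accuracy of Algorithm~\ref{alg:main} from these bounds.

\subsection{Accuracy of Algorithm~\ref{alg:main}}
\begin{theorem}\label{thm:main}
For every \(A\) of full column rank and \(0<\eps\leq1/2\), the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
 A=(\hat U+\Delta U)\hat\Sigma(\hat V+\Delta V)\trans,
\end{equation}
where \(\norm{\Delta U}\), \(\norm{\Delta V}\), \(\norm{\hat U\trans\hat U-I}\), and \(\norm{\hat V\trans\hat V-I}\) are at most \(\eps\). Moreover,
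\[
 \abs{\hat\sigma_i-\sigma_i(A)}\leq\eps\,\sigma_i(A),\qquad i=1,\dotsc,n.
\]
\end{theorem}

\begin{proof}
Put \(\tilde U=AV\hat\Sigma^{-1}=N(SV\hat\Sigma^{-1})\) and \(\tilde V=V^{-\top}\), so that \(A=\tilde U\hat\Sigma\tilde V\trans\).
By~\eqref{eq:specW} and~\eqref{eq:specX}, the singular values of \(NWX\) lie within \(4\eps_0\) of one.
Both \(\tilde U\) and \(\hat U\) are within \(\eps_0\) of \(NWX\).
Hence \(\norm{\tilde U-\hat U}\leq2\eps_0\), and the singular values of both lie within \(5\eps_0\) of one.

Next, \(\norm{\tilde V-V}=\max_i\abs{\sigma_i(V)^{-1}-\sigma_i(V)}\leq3\eps_0\), so \(\norm{\tilde V-\hat V}\leq4\eps_0\).
The singular values of \(\hat V\) lie within \(2\eps_0\) of one.
This proves~\eqref{eq:main} with all four norms at most \(11\eps_0\).
Finally, the minimax principle applied to \(A=\tilde U\hat\Sigma V^{-1}\) gives
\[
 \frac{1-5\eps_0}{1+\eps_0}\leq\frac{\sigma_i(A)}{\hat\sigma_i}\leq\frac{1+5\eps_0}{1-\eps_0},
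\]
which implies the last claim.
\end{proof}

\begin{remark}
The errors in~\eqref{eq:main} are multiplicative.
In particular, the angle between the ranges of \(\hat U\) and \(A\) is \(O(\eps)\).
Relative perturbation theory~\cite{EI1995} bounds the error in each singular vector by \(O(\eps)\) divided by the relative gap.
\end{remark}

\subsection{Accuracy of the factor in Algorithm~\ref{alg:chol}}
\begin{theorem}\label{thm:chol}
Every iteration of Algorithm~\ref{alg:chol} starts with
\begin{equation}\label{eq:tradeoff}
 \abs K\,\ell\leq\max\{np,\,8L_M\}.
\end{equation}
It satisfies \(2^{-\ell}I\preceq C(J,J)\preceq I\), appends columns of length \(O(\ell)\), and replaces \(G\) by a matrix \(G'\) with
\begin{equation}\label{eq:Gstep}
 \norm{G'-\diag(G,I)}\leq2^{-\ell}.
\end{equation}
Consequently, there are \(O(\log(n+L_M))\) iterations, \eqref{eq:specW} holds, and \(\Lambda=\tO(np+L)\).
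\end{theorem}

\begin{proof}
We argue by induction on the iterations.
At the start of an iteration, the rows of \(W\) in \(K\) vanish, and the other rows form a nonsingular triangular matrix.
Summing~\eqref{eq:Gstep} over the earlier iterations gives \(\norm{G-I}\leq2^{1-p}\leq1/50\).
Since \(\norm{W\trans MI_K}\leq\norm G^{1/2}\norm M^{1/2}\), Line~\ref{line:Y} yields \(\norm Y\leq1\).
We also have \(2^{\ell/2}\geq10n\).

\paragraph{The projected Gram matrix}
Let \(C_*\) be the Schur complement in \(M\) of the principal submatrix on the accepted indices, and let \(\Delta=W\trans MP\).
Then \(\norm\Delta\leq2^{-4\ell}\) by Line~\ref{line:Y}.
The columns of \(W\) span the accepted coordinates, so \(C=C_*+\Delta\trans G^{-1}\Delta\).
From \(\norm M\leq1/4\) we get \(\norm{C_*}\leq1/4\) and \(\det C_*\geq\det M\).
Therefore \(H_*=(C+2^{-\ell}I)^{-1}\) satisfies
\begin{equation}\label{eq:Hstar}
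 3I\preceq H_*\preceq2^\ell I,\qquad\log\det H_*\leq L_M.
\end{equation}

\paragraph{The selection of columns}
Each rounding in Line~\ref{line:select} adds a symmetric matrix of norm at most \(1/(2n)\) to the block that has not been eliminated.
Hence the computed pivots and the final Schur complement are exact for some \(\tilde H\) with \(\norm{\tilde H-H_*}\leq1\).
By~\eqref{eq:Hstar},
\[
 \tfrac23H_*\preceq\tilde H\preceq\tfrac43H_*,
\]
and these inequalities pass to Schur complements.

Eliminate all indices of \(H_*\), beginning with those of \(K'\) in the order used by the algorithm.
The first \(\abs{K'}\) pivots exceed \(\frac34\,2^{\ell/2}\geq2^{\ell/4}\), and the others are at least one.
Thus \(\abs{K'}\,\ell/4\leq L_M\), which is~\eqref{eq:tradeoff} for the next iteration.
For the first iteration, \(\abs K\ell=np\).

The Schur complement of \(H_*\) on \(J\) is \((C(J,J)+2^{-\ell}I)^{-1}\), and its trace is at most \(\frac32n2^{\ell/2}\). Hence
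\[
 C(J,J)\succeq\Bigl(\frac{2}{3n}2^{-\ell/2}-2^{-\ell}\Bigr)I\succeq2^{-\ell}I.
\]

\paragraph{The new columns}
It follows that \(\norm T^2\leq2^{\ell+1}\).
The rows of \(P_JT\) in \(J\) form \(T\) and those in \(K'\) vanish, so the triangular structure is preserved.
The off-diagonal block of \(G'\) is \(\Delta_JT\). Thus
\[
 \norm{G'-\diag(G,I)}\leq2^{-4\ell}\norm T+2^{-2\ell}\leq2^{-\ell}.
\]
The length of \((I_K-WY)_JT\) exceeds that of \(W\) by at most \(c\ell\), where \(c\) is an absolute constant.
Since \(\ell\) doubles in each iteration, this length is at most \(2c\ell\).
This completes the induction.
The remaining claims follow from~\eqref{eq:tradeoff} and~\eqref{eq:Gstep} by summation over the iterations, together with~\eqref{eq:M}.
\end{proof}

\subsection{Accuracy of the solver in Algorithm~\ref{alg:sweep}}
\begin{theorem}\label{thm:sweep}
Let \(W\) be the output of Algorithm~\ref{alg:chol}.
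Then Algorithm~\ref{alg:sweep} terminates and its output satisfies~\eqref{eq:specX}.
All vectors \(x_j\) that it generates have norm at most \(2\), and the orders of the eigenproblems in Line~\ref{line:eig} add up to at most \(7n\).
\end{theorem}

\begin{proof}
Let \(R=W^{-1}\).
By~\eqref{eq:specW}, \((1-2\eps_0)R\trans R\preceq M\).
Since \(W\) is triangular, we have
\begin{equation}\label{eq:R}
 \norm R\leq1,\qquad\abs{\det R}\geq2^{-\Lambda}\geq\eta^n.
\end{equation}
We use \(\eta\leq\eps_0\leq1/(100n^2)\) throughout.

Define the columns of \(V\) during the computation as follows.
For waiting \(j\), put \(v_j=e_j\).
Otherwise put \(v_j=\nu_jS^{-1}z_j\), where \(\nu_j=\tau\) if \(j\) is active and \(\nu_j=\hat\sigma_j\) if \(j\) is finished.
By construction and~\eqref{eq:solve}, for every \(j\in\cA\cup\cF\),
\begin{equation}\label{eq:shadow}
 \Pi z_j=z_j,\qquad\norm{Wx_j-z_j}\leq\eta^8,\qquad s_j\geq\eta^4\tau.
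\end{equation}
We claim that the following hold after \(k\leq8n\) iterations:
\begin{enumerate}
\item[(i)] \(\abs{x_i\trans x_j-\delta_{ij}}\leq\eta^2\) for \(i\in\cF\) and \(j\in\cA\cup\cF\);
\item[(ii)] \(\norm{x_j}\leq2\) for \(j\in\cA\cup\cF\);
\item[(iii)] \(\hat\sigma_i\geq\tau\) for finished \(i\), and \(s_j\leq\eta^3\tau\) for waiting \(j\);
\item[(iv)] the singular values of \(V\) lie within \(9nk\eta^2\) of one, and hence in \([1/2,2]\).
\end{enumerate}
They hold for \(k=0\). Assume that they hold at the start of an iteration.

\paragraph{Admission and projection}
Line~\ref{line:jump} preserves (i)--(iv) and ensures that \(\cA\neq\emptyset\) after Line~\ref{line:admit}.
A newly active \(j\) keeps \(v_j=e_j\).
By (iii), \eqref{eq:R}, and~\eqref{eq:shadow}, it has \(\norm{x_j}\leq\eta^3+\eta^8\).
So (i)--(iv) still hold after Line~\ref{line:admit}.

By (i), both \(X_\cF\trans X_\cF-I\) and \(X_\cF\trans X_\cA\) have norm at most \(n\eta^2\).
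Using
\(X_\cF\trans P=(X_\cF\trans X_\cA-C)-(X_\cF\trans X_\cF-I)C\), we obtain
\begin{equation}\label{eq:P}
 \norm C\leq2n\eta^2,\qquad\norm{X_\cF\trans P}\leq3n^2\eta^4,\qquad\norm P\leq3\sqrt n.
\end{equation}
Line~\ref{line:eig} then gives \(\eta\leq\gamma_j\leq4\sqrt n\) and \(\norm T\leq2/\eta\).

\paragraph{The left vectors}
In this paragraph and the next, \(\cA\), \(\cF\), and \(\tau\) have their values in Line~\ref{line:project}, and primes mark updated matrices.
Let \(\bar Z=Z_\cA-Z_\cF C\).
By~\eqref{eq:shadow}, \(\Pi\bar Z=\bar Z\), and \(E=(WP-\bar Z)T\) satisfies \(\norm E\leq4\sqrt n\,\eta^7\).
Line~\ref{line:update} produces
\begin{equation}\label{eq:Znew}
 Z'_\cA=\bar ZT+\Pi E=WPT-(I-\Pi)E.
\end{equation}
The second expression, \eqref{eq:solve}, and \(\norm R\leq1\) give \(\norm{X'_\cA-PT}\leq5\sqrt n\,\eta^7\). Hence
\begin{equation}\label{eq:Xnew}
 \norm{X'_\cA-PQ\Gamma^{-1}}\leq5\sqrt n\,\eta^7+3\sqrt n\,\eta^5\leq\eta^4.
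\end{equation}
The Gram matrix of \(PQ\Gamma^{-1}\) is within \(\eta^3\) of \(\diag(\theta_j^2/\gamma_j^2)\).
Together with~\eqref{eq:P} and~\eqref{eq:Xnew}, this yields
\begin{align*}
 \norm{(X'_\cA)\trans X'_\cA-\diag(\theta_j^2/\gamma_j^2)}&\leq\eta^3+3\eta^4\leq\eta^2,\\
 \norm{X_\cF\trans X'_\cA}&\leq3n^2\eta^3+2\eta^4\leq\eta^2.
\end{align*}
Here \(\theta_j\leq\gamma_j\), with equality for the indices that finish.
This proves (i) and (ii).
The new level is \(\eta\tau\), the newly finished indices have \(\hat\sigma_j>\eta\tau\), and the waiting ones have \(s_j<\eta^4\tau\).
This proves (iii).

\paragraph{The right vectors}
For \(j\in\cA\), the new value of \(\nu_j\) is \(\tau\gamma_j\), whether or not \(j\) finishes.
By the first expression in~\eqref{eq:Znew},
\[
 V'_\cA=\tau S^{-1}Z'_\cA\Gamma
 =\bigl(V_\cA-V_\cF\diag(\tau/\hat\sigma_i)\,C\bigr)T\Gamma+\tau S^{-1}\Pi E\Gamma.
\]
We have \(\tau/\hat\sigma_i\leq1\) by (iii), \(\norm{\tau S^{-1}\Pi}\leq\eta^{-4}\) by~\eqref{eq:shadow}, and \(\norm{T\Gamma-Q}\leq4\sqrt n\,\eta^5\).
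With \(\norm V\leq2\), it follows that
\[
 \norm{V'_\cA-V_\cA Q}\leq8\sqrt n\,\eta^5+8n\eta^2+16n\eta^3\leq9n\eta^2.
\]
The other columns of \(V\) do not change and \(Q\) is orthogonal.
Weyl's inequality now gives (iv), and the induction is complete.

\paragraph{The number of active columns}
Consider the state after \(k\leq8n\) iterations, and let \(k_j\) be the number of them in which \(j\) was active.
An index \(j\) is admitted at a level of at most \(\eta^{-4}s_j\).
If \(k_j\geq1\), its latest active iteration therefore had \(\tau\leq\eta^{k_j-5}s_j\), and \(\nu_j\leq4\sqrt n\,\eta^{k_j-5}s_j\).
Since \(\norm{Rz_j}\leq\norm{x_j}+\eta^8\leq3\),
\[
 \norm{RSv_j}=\nu_j\norm{Rz_j}\leq\tfrac12\eta^{k_j-6}s_j.
\]
The same bound holds when \(k_j=0\), because then \(\norm{RSv_j}\leq s_j\).
By~\eqref{eq:R}, (iv), and Hadamard's inequality,
\[
 \eta^n2^{-n}\det S\leq\abs{\det(RSV)}\leq2^{-n}\eta^{\sum_jk_j-6n}\det S.
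\]
Thus \(\sum_jk_j\leq7n\).
Every iteration increases this sum, so the algorithm stops after at most \(7n\) iterations.

On termination, (i) gives \(\norm{X\trans X-I}\leq n\eta^2\), (iv) gives \(\abs{\sigma_i(V)-1}\leq63n^2\eta^2\), and~\eqref{eq:shadow} gives \(\norm{WX-Z}\leq\sqrt n\,\eta^8\).
Since \(Z=SV\hat\Sigma^{-1}\), these imply~\eqref{eq:specX}.
\end{proof}

\section{Bit complexity}
\label{sec:cost}
We express the cost of using \(M\) through a parameter \(\mu\geq n^2\).
We assume that, for a vector \(y\) of length \(k\), the product \(My\) can be computed with error at most \(2^{-k}\) in \(\tO(\mu k)\) operations.
Evaluating \(N\trans(Ny)\) gives \(\mu=mn\).
A table of sufficiently many digits of \(M\) gives \(\mu=n^2\).

\subsection{Cost of the linear systems and eigenproblems}
Factoring \(G\) in the current precision would be too expensive.
By~\eqref{eq:Gstep}, however, a product with \(G\) to low accuracy involves only the short columns of \(W\).
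This allows recursive refinement as in~\cite{K1981}.

\begin{lemma}\label{lem:refine}
In any iteration of Algorithm~\ref{alg:chol}, given the digits of a vector \(f\) with \(\norm f\leq1\), one can find \(y\) with \(\norm{f-Gy}\leq2^{-k}\) in \(\tO(\mu k)\) operations, for every \(k\geq1\).
\end{lemma}

\begin{proof}
For an integer \(h\geq1\), let \(W^{(h)}\) consist of the columns appended in iterations with \(\ell\leq h\).
It has length \(O(h)\), and~\eqref{eq:Gstep} gives
\[
 \norm{G-\diag\bigl((W^{(h)})\trans MW^{(h)},I\bigr)}\leq2^{-h}.
\]
So \(G\) can be applied to a vector of bounded norm with error \(O(2^{-h})\) in \(\tO(\mu h)\) operations.

Put \(\delta_j=2^{-2^j-2}\), so that \(\delta_{j+1}=4\delta_j^2\).
We construct a procedure of order \(j\) that achieves the residual \(\delta_j\) and reads \(O(2^j+\log n)\) digits of each entry of \(f\).
For \(j=0\) it returns \(f\) rounded, which suffices because \(\norm{G-I}\leq1/50\).

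The procedure of order \(j+1\) first calls that of order \(j\) to obtain \(y_1\).
It computes \(g\) within \(\delta_j^2\) of \(f-Gy_1\), so that \(\norm g\leq2\delta_j\).
A second call, with right-hand side \(g/(2\delta_j)\), gives \(y_2\).
The residual of \(y_1+2\delta_jy_2\) is at most \(3\delta_j^2\).
After rounding to length \(O(2^j+\log n)\) it is at most \(\delta_{j+1}\).
The costs satisfy \(c_{j+1}\leq2c_j+\tO(\mu2^j)\), so \(c_j=\tO(\mu2^j)\).
Take \(j=\lceil\log k\rceil\).
\end{proof}

Line~\ref{line:eig} of Algorithm~\ref{alg:sweep} needs only a normwise stable eigensolver.
Standard tools give one whose cost is nearly linear in the precision.
We use the following result of Sagraloff and Mehlhorn~\cite{SM2016}: the real roots of a square-free polynomial of degree \(r\) with \(\beta\)-bit integer coefficients can be computed deterministically to within \(2^{-k}\) in \(\tO(r^3+r^2\beta+rk)\) bit operations.

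\begin{lemma}\label{lem:eig}
Let \(H\in\mathbb R^{r\times r}\) be symmetric of length \(O(\ell)\), where \(\ell\geq\log(2r)\).
In \(\tO(r^3\ell)\) operations one can compute \(\hat Q\) and a diagonal \(\Theta\) such that \(\norm{\hat Q-Q}\leq2^{-\ell}\) and \(\norm{Q\trans HQ-\Theta}\leq2^{-\ell}\) for some orthogonal \(Q\).
\end{lemma}

\begin{proof}
Householder tridiagonalization is normwise backward stable, and its computed transformation is close to an orthogonal one~\cite[Chapter~19]{H2002}.
Running it with \(O(\ell)\) bits and rounding reduces the problem to a tridiagonal matrix of length \(O(\ell)\).
By splitting into blocks, we may assume that no off-diagonal entry of the band is zero.

The characteristic polynomial is then square-free, and its coefficients have length \(O(r\ell)\).
The three-term recurrence computes it exactly in \(\tO(r^3\ell)\) operations.
The quoted result gives its roots to \(O(r\ell)\) bits within the same bound.
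For each root, the eigenvector with first entry one also follows from a three-term recurrence, in which each step magnifies values and errors by at most \(2^{O(\ell)}\).
Working with \(O(r\ell)\) bits therefore gives the normalized eigenvector to any prescribed \(O(\ell)\) bits, in \(\tO(r^2\ell)\) operations per vector.
The exact normalized eigenvectors form an orthogonal matrix.
\end{proof}

\subsection{Cost of Algorithm~\ref{alg:main}}
\begin{theorem}\label{thm:cost}
Let \(A\in\mathbb R^{m\times n}\) have full column rank and let \(0<\eps\leq1/2\).
\begin{enumerate}
\item[(a)] If \(A\) is given by its digits and a scaling~\eqref{eq:scale}, then Algorithm~\ref{alg:main} can be carried out deterministically in
\(\tO(mn^2\log(1/\eps)+mnL)\) bit operations.
\item[(b)] If each entry of \(A\) has the form \(\alpha2^e\) with \(t\)-bit integers \(\alpha\) and \(e\), then it can be carried out deterministically in
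\(\tO\bigl(mn^2(t+\log(1/\eps))+n^2L\bigr)\) bit operations.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound the cost of the two subroutines and then treat the two input models.

\paragraph{Cost of Algorithm~\ref{alg:chol}}
Consider an iteration with \(r=\abs K\). All matrices in it have length \(O(\ell)\).
By Lemma~\ref{lem:refine}, Line~\ref{line:Y} costs \(\tO(\mu r\ell)\).
The same bound covers the computation of \(C\) to \(O(\ell)\) bits and of \(P_JT\).
The matrices \(C+2^{-\ell}I\) and \(C(J,J)\) have their eigenvalues in \([2^{-\ell},1]\).
Hence Cholesky factorization and triangular inversion with \(O(\ell)\) bits meet the tolerances of Lines~\ref{line:H} and~\ref{line:T}~\cite[Chapters~10 and~14]{H2002}.
These steps and Line~\ref{line:select} cost \(\tO(r^3\ell)\).
By Theorem~\ref{thm:chol}, the total is \(\tO(\mu(np+L))\).

\paragraph{Cost of Algorithm~\ref{alg:sweep}}
Consider an iteration with \(r=\abs\cA\).
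The matrices \(C\) and \(P\trans P\) are needed only to \(O(b)\) bits, and cost \(\tO(n^2rb)\).
The rest of Line~\ref{line:eig} costs \(\tO(r^3b)\) by Lemma~\ref{lem:eig}, where negative computed eigenvalues are replaced by zero.

The \(i\)-th rows of \(X\), \(P\), and \(PT\) have length \(\lambda_i+O(b)\), and these lengths add up to \(O(nb)\).
Hence \(P\) and \(PT\) cost \(\tO(n^2rb)\).
In each entry of \(W(PT)\), and in each step of a back substitution, the \(i\)-th term is a product of two numbers of length \(\lambda_i+O(b)\).
Adding the terms in a balanced tree, such an entry or step costs \(\tO(nb)\), and there are \(O(nr)\) of them.

The iteration therefore costs \(\tO(n^2rb)\).
The entries of \(Z\) have length \(O(nb)\), so forming and rounding \(V\) costs \(\tO(n^3b)\).
By Theorems~\ref{thm:chol} and~\ref{thm:sweep}, the total is \(\tO(n^3b)=\tO(n^3p+n^2L)\).

\paragraph{Proof of (a)}
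Take \(\mu=mn\).
For Line~\ref{line:U} of Algorithm~\ref{alg:main}, it suffices to know the entries of \(NW\) and \(X\) to within \(2^{-q}\), for some \(q=O(p+\log m)\).
Column \(j\) of \(NW\) costs \(\tO(mn(\lambda_j+q))\), and the product with \(X\) costs \(\tO(mn^2q)\).
Since \(\Lambda=\tO(np+L)\) and \(p=\tO(\log(1/\eps))\), the claim follows.

\paragraph{Proof of (b)}
An entry of \(M\) is a sum of \(m\) products with \(2t\)-bit significands.
To obtain it within \(2^{-k}\), discard the products of modulus below \(2^{-k}/m\).
Add the others exactly into two long accumulators, one for each sign.
An addition creates \(O(t)\) nonzero digits, and each further step of a carry removes one, so its amortized cost is \(\tO(t)\).
A table of \(M\) to \(k\) bits thus costs \(\tO(mn^2t+n^2k)\).
We build it with \(k=O(\ell)\) once in each iteration of Algorithm~\ref{alg:chol}.
This costs \(\tO(mn^2t+n^3p+n^2L)\) in all and gives \(\mu=n^2\).

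It remains to compute \(NW\).
By~\eqref{eq:specW}, its entries lie in \([-3/2,3/2]\), so it suffices to find them modulo \(4\), to within \(2^{-q}\).
Consider one term \(\alpha2^ew\) of an entry, where \(\alpha\) is a \(t\)-bit integer and \(w\) is an entry of \(W\).
The digits of \(2^ew\) of weight at least \(4\) contribute a multiple of \(4\).
Those of weight below \(2^{-t-q-1}/n\) contribute less than \(2^{-q}/n\) in total.
Only the \(O(t+q)\) digits in between have to be read.
Hence \(NW\) costs \(\tO(mn^2(t+q))\), which proves (b).
\end{proof}

\begin{remark}
If only \(k\) singular values of \(B\) are below \(\eps\), then \(L\leq2k\log\kappa(B)+2n\log(1/\eps)\).
The bound in (a) becomes \(\tO(mn^2\log(1/\eps)+mnk\log\kappa(B))\), for every \(D\).
\end{remark}

\begin{remark}
In Algorithm~\ref{alg:chol} we have \(\norm{H_*}\leq\norm{M^{-1}}\), so no column is postponed once \(2^{\ell/2}\geq\norm{M^{-1}}+1\).
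Thus \(\ell=O(\log(m\kappa(B)/\eps))\) throughout.
If \(S\) and a bound on \(\kappa(B)\) are known in advance, the table in (b) can be built once.
For a matrix distributed by rows this takes a single reduction, as in~\cite{CMS2026}.
\end{remark}

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
Let \(m\geq n\geq2\) and \(L_*\geq40\log(2m)\).
Consider an algorithm, possibly randomized, in the input model of Theorem~\ref{thm:cost}(a).
Suppose that, for every \(A\in\mathbb R^{m\times n}\) of full column rank with \(L(A)\leq L_*\), it returns \(\sigma_n(A)\) with relative error at most \(1/2\) with probability at least \(2/3\).
Then on some such \(A\) it reads at least \(mnL_*/24\) digits in expectation.
\end{theorem}

\begin{proof}
Let \(\mathbf1\) denote a vector of ones, and let \(A_0\) be \(nI-\mathbf1\mathbf1\trans\) with \(m-n\) zero rows appended.
Then \(A_0\mathbf1=0\), \(\mathbf1\trans A_0=0\), and the other \(n-1\) singular values equal \(n\).
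We first show that
\begin{equation}\label{eq:flip}
 \sigma_n(A_0\pm he_ie_j\trans)\geq\frac h{2m}\qquad\text{for all \(i\), \(j\), and \(0<h\leq\tfrac18\).}
\end{equation}
Let \(x\) be a unit vector, \(y\) its component orthogonal to \(\mathbf1\), and \(\rho=\norm{(A_0\pm he_ie_j\trans)x}\).
We may assume \(\rho\leq h\).
Then \(n\norm y=\norm{A_0x}\leq2h\leq1/4\), which implies \(\abs{x_j}\geq1/(2\sqrt n)\).
Multiplying on the left by \(\mathbf1\trans/\sqrt m\) gives \(\rho\geq h\abs{x_j}/\sqrt m\geq h/(2m)\), proving~\eqref{eq:flip}.

Put \(\delta=2^{-\lfloor L_*/4\rfloor}\) and \(A=A_0+\delta e_1e_1\trans\), so that \(\delta/(2m)\leq\sigma_n(A)\leq\delta\).
Let \(A'\) be obtained from \(A\) by flipping one digit of weight \(h\in[10m\delta,1/8]\) in one entry.
Each entry has at least \(L_*/4-4-\log(10m)\geq L_*/8\) such digits.
By~\eqref{eq:flip}, \(\sigma_n(A')\geq h/(2m)-\delta\geq4\delta\).

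The matrix \(A\) and all the matrices \(A'\) are within \(1/4\) of \(A_0\).
The largest modulus in each of their columns lies in \([n-\frac54,n-\frac34]\), so one scaling satisfies~\eqref{eq:scale} for all of them.
Their column norms are at most \(n+\frac14\), so each of them has
\[
 \det(B\trans B)\geq
 \Bigl(\frac{n-1/4}{n+1/4}\Bigr)^{2n-2}\Bigl(\frac{\delta}{2m(n+1/4)}\Bigr)^2
 \geq\frac{\delta^2}{16m^4}\geq2^{-L_*}.
\]
They are therefore all admissible inputs.

A correct answer is at most \(3\delta/2\) for \(A\) and at least \(2\delta\) for \(A'\).
With the same random choices, the runs on \(A\) and \(A'\) coincide unless the flipped digit is read.
So on input \(A\) that digit is read with probability at least \(1/3\).
Summing over at least \(mnL_*/8\) digits proves the theorem.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
For a matrix \(A=BD\) of full column rank, the cost of a thin SVD with high relative accuracy can be bounded in terms of \(\det(B\trans B)\) instead of \(\kappa(B)\), for every column scaling.
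When \(L\geq n\log(1/\eps)\), the worst-case cost for real input is, up to logarithmic factors, the cost of reading the digits on which the answer depends.

These results are asymptotic.
They rely on fast multiplication of long integers, the constants have not been optimized, and we report no experiments.
The error in \(\hat U\) is bounded in norm, and we do not claim the rowwise backward stability established in~\cite{CMS2026}.
Theorem~\ref{thm:lower} does not cover input with short significands, so it remains open whether the term \(n^2L\) in Theorem~\ref{thm:cost}(b) can be reduced.

\end{document}
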